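\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newcommand{\C}{{\mathbb C}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\ri}{{\mathrm i}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\bq}{{\mathbf q}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{The Number of Frequencies at Which the Real Stability Radius Is Attained}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $x'=Ax$ be a stable real system of order $n$, and let $A$ be perturbed to
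$A+B\Delta C$ with $\Delta$ of size $m\times p$, measured in the spectral norm.
A frequency $\omega\ge0$ is \textit{critical} if a smallest destabilizing
perturbation places an eigenvalue at $\ri\omega$. For complex perturbations there
are at most $n/2$ positive critical frequencies. We determine the order of growth
for real perturbations. The critical frequencies form at most $2n\min\{m,p\}$
points and intervals, and this bound is sharp up to an absolute constant when
$n\ge8$ and $2\le\min\{m,p\}\le n$. In the unstructured case $B=C=I$, every set of
$N$ positive numbers is the exact set of critical frequencies of a matrix of order
at most $8\sqrt N+11$, and order $\sqrt{N/2}$ is necessary. Each of these
frequencies is a smooth, nondegenerate maximizer of the real $\mu$-function. We also
give a $3\times3$ matrix whose critical frequencies fill an interval. Consequently,
a level-set certificate for the radius that is built from fixed scalings can
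require a number of scalings quadratic in $n$ at sufficiently high accuracy, and a
number proportional to $1/\delta$ at relative accuracy $\delta$ already for $n=3$.
\end{abstract}

\section{Introduction}
Let the linear system
\begin{equation}\label{eq:sys}
x'=Ax,\qquad A\in\R^{n\times n},
\end{equation}
be \textit{stable}, so that every eigenvalue of $A$ has negative real part. Given
$B\in\R^{n\times m}$ and $C\in\R^{p\times n}$, its \textit{structured real stability
radius} is
\[
r_\R(A;B,C):=\inf\{\|\Delta\|_2:\ \Delta\in\R^{m\times p},\ A+B\Delta C\text{ is not stable}\}.
\]
We assume throughout that it is finite. The unstructured radius is
$r_\R(A):=r_\R(A;I,I)$. For a complex matrix $M=X+\ri Y$ with $X,Y$ real, put
\[
T_\gamma(M):=\begin{bmatrix}X&-\gamma Y\\ \gamma^{-1}Y&X\end{bmatrix},\qquad
\mu(M):=\inf_{\gamma\in(0,1]}\sigma_2(T_\gamma(M)),
\]
where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. With
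$H(s):=C(sI-A)^{-1}B$, we abbreviate $\mu(\omega):=\mu(H(\ri\omega))$ and
$\sigma_2(\omega,\gamma):=\sigma_2(T_\gamma(H(\ri\omega)))$. We use three results of
Qiu et al.\ \cite{Qiu1995}.
\begin{enumerate}
\item[\bf (Q1)] The least norm of a real $\Delta$ with $\det(I-\Delta M)=0$ is
$1/\mu(M)$, and $r_\R(A;B,C)^{-1}=\sup_{\omega\in\R}\mu(\omega)$.
\item[\bf (Q2)] The function $\gamma\mapsto\sigma_2(T_\gamma(M))$ is unimodal on
$(0,1]$. Thus its sublevel sets are intervals, and a strict local minimizer is the
unique global one.
\item[\bf (Q3)] If $\rank Y=1$, then $\mu(M)$ is the larger of the norm of $X$ on
$\ker Y$ and the norm of $X^T$ on $\ker Y^T$ (the norm on $\{0\}$ being zero).
\end{enumerate}
It follows from the definition that $\mu$ is upper semicontinuous, that
$\mu(M^T)=\mu(\overline M)=\mu(M)$, and that $\mu(M)\le\|M\|_2$. In particular
$\mu(\omega)$ is even and tends to zero at infinity, so the \textit{critical set}
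\[
\cW(A;B,C):=\{\omega\ge0:\ \mu(\omega)=r_\R(A;B,C)^{-1}\}
\]
is nonempty and compact. It consists of the frequencies at which a destabilizing
perturbation of least norm can make \eqref{eq:sys} oscillate. We write $\cW(A)$ when
$B=C=I$. Then $\pm\ri\,\cW(A)$ is the set of rightmost points of the real
pseudospectrum of $A$ at level $r_\R(A)$.

The subspace method of Aliyev \cite{Aliyev2021} looks for a point of this set by
Hermite interpolation of $\mu$. Its analysis takes place near a single maximizer
$\omega_*$, at which $\mu$ is assumed to be smooth and nondegenerate. Let us call a
maximizer $\omega_*>0$ \textit{regular} if $\sigma_2(\omega_*,\cdot)$ has a minimizer
$\gamma_*\in(0,1)$ at which $\sigma_2$ is simple and $\partial_\gamma^2\sigma_2>0$,
and if $\mu''(\omega_*)<0$. A regular maximizer satisfies all the hypotheses that
\cite[Theorem 3.7]{Aliyev2021} places on the full problem, and near it $\mu$ behaves
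like the largest singular value of a transfer function. We ask whether this
resemblance is also global. \emph{How many regular global maximizers can $\mu$ have,
and which sets are critical sets?}

\subsection{Literature Review}
For complex perturbations $\mu(\omega)$ is replaced by $\|H(\ri\omega)\|_2$, and the
answer is classical. If $\xi$ is the maximum of this function, then
\begin{equation}\label{eq:complex}
|\det(\ri\omega I-A)|^2\,\det\big(\xi^2I-H(\ri\omega)^*H(\ri\omega)\big)
\end{equation}
is an even nonnegative polynomial of degree $2n$ in $\omega$. So there are at most
$n/2$ positive maximizers, whatever $m$ and $p$ are. Finiteness of level sets is
basic to the algorithms of Boyd and Balakrishnan \cite{Boyd1990} and of Burke, Lewis
and Overton \cite{Burke2003}.

The real counterparts of these algorithms are due to Sreedhar, Van Dooren and Tits
\cite{Sreedhar1996} and to Lu and Vandereycken \cite{Lu2017}. They work with level
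sets of the upper bounds $\sigma_2(\cdot,\gamma)$ for fixed $\gamma$. The continuity
of $\mu$ and the geometry of real spectral value sets are treated in
\cite{Hinrichsen2005,Karow2003}. The closest observation that we know of is by
Guglielmi, G\"urb\"uzbalaban, Mitchell and Overton \cite[Example 2.11]{Guglielmi2017},
who show that a structured real spectral value set can have infinitely many rightmost
points. Their example is an undamped oscillator whose eigenvalues move only along the
imaginary axis under small perturbations, so it does not give the critical set of a
stable system. We are not aware of an earlier bound on the size of $\cW(A;B,C)$, or of
examples with a superlinear number of isolated critical frequencies.

Two other results are related to our construction, although we use neither. Khong,
Mao, Qiu and Ringh \cite{Khong2026} show, for a class of diagonal sectorial matrices,
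that a real strictly accretive perturbation can destabilize exactly when the two
largest phases add up to more than $\pi$. The systems of Section \ref{sec:intervals}
stay on such a threshold over a whole frequency band. Degtyarev, Itenberg and
Kharlamov \cite{Degtyarev2012} show that an intersection of three real quadrics can
have quadratically many components. Since $\mu$ can be described by three real
quadratic forms \cite{Bernhardsson1998}, this suggested to us that quadratic growth
might occur here too.

In this work we show that the linear bound of the complex case fails for real
perturbations, and that the right order is $n\min\{m,p\}$ in the range $n\ge8$,
$2\le\min\{m,p\}\le n$. The lower bound has two ingredients. First, four states and
two input-output channels suffice to make $\mu$ constant and maximal on a given
interval, and $K$ such systems can be placed side by side. Second, a single rank-one
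system of order $2L+1$ can shape all $K$ of these plateaus independently, producing
$L$ peaks on each. Thus $O(K+L)$ states give $KL$ peaks.

Section \ref{sec:upper} proves the upper bound. Section \ref{sec:intervals} builds the
plateaus and characterizes the critical sets contained in $(0,\infty)$. Section
\ref{sec:prescribed} contains the main result, on prescribed critical frequencies.
Section \ref{sec:level} gives the example of order three and the consequences for
level-set methods.

\section{Upper Bound for $\cW(A;B,C)$}\label{sec:upper}
In this section we bound the number of components of every superlevel set
\[
S_\xi:=\{\omega\ge0:\ \mu(\omega)\ge\xi\},\qquad\xi>0.
\]
After transposing the system if necessary, we assume that $m\le p$. The first lemma is
needed again in Section \ref{sec:prescribed}.

\begin{lemma}\label{lem:imag}
Let $\chi$ be a real polynomial of degree $d$ with all roots in the open left
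half-plane. The relation
\[
\Imag\frac{\pi(\ri\omega)}{\chi(\ri\omega)}=-\frac{\omega\,q(\omega^2)}{|\chi(\ri\omega)|^2}
\qquad(\omega\in\R)
\]
defines a linear bijection $\pi\mapsto q$ of the real polynomials of degree less than $d$.
\end{lemma}

\begin{proof}
The polynomial $\Imag(\pi(\ri\omega)\chi(-\ri\omega))$ is odd and has degree at most
$2d-1$, so the map is well defined. If $q=0$, then $\pi/\chi$ is an even function of
$s$. It then has no poles and vanishes at infinity, so $\pi=0$.
\end{proof}

Applied to a nonzero entry of $H$, the lemma shows that $H(\ri\omega)$ is real for at
most $n-1$ positive values of $\omega$. These are the only positive frequencies at which
$\mu$ can jump. We claim no novelty for this fact (compare
\cite{Hinrichsen2005,Karow2003}), but include a proof.

\begin{lemma}[Continuity]\label{lem:cont}
The function $\mu$ is continuous at every matrix $M=X+\ri Y$ with $Y\ne0$.
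\end{lemma}

\begin{proof}
Only lower semicontinuity has to be shown. Let $M_\nu=X_\nu+\ri Y_\nu\to M$,
$\gamma_\nu\to\gamma\in[0,1]$ and $\sigma_2(T_{\gamma_\nu}(M_\nu))\to\lambda<\infty$.
We need $\lambda\ge\mu(M)$, which is clear if $\gamma>0$. Let $\gamma=0$. Since
$Y_\nu/\gamma_\nu$ is a submatrix of $T_{\gamma_\nu}(M_\nu)$, we have $\rank Y=1$. By
(Q3) and transposition, it suffices to show that $\lambda\ge\|Xz\|$ for each unit vector
$z\in\ker Y$.

Let $v_\nu$ be a leading right singular vector of $Y_\nu$, and choose unit vectors
$z_\nu\perp v_\nu$ with $z_\nu\to z$. By the Courant--Fischer theorem, some unit vector
$x_\nu=c_\nu v_\nu+c_\nu'z_\nu$ satisfies
\[
\sigma_2(T_{\gamma_\nu}(M_\nu))^2\ge\|X_\nu x_\nu\|^2+\gamma_\nu^{-2}\|Y_\nu x_\nu\|^2
\ge\|X_\nu x_\nu\|^2+\gamma_\nu^{-2}c_\nu^2\|Y_\nu\|_2^2 .
\]
Hence $c_\nu\to0$ and $\lambda\ge\|Xz\|$.
\end{proof}

Next we describe the curve on which $\xi$ is a singular value. Put
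$\vartheta:=(1-\gamma^2)/(1+\gamma^2)\in[0,1)$. The linear pencil in the proof is a real
form of the one in \cite{Bernhardsson1998}.

\begin{lemma}\label{lem:poly}
For each $\xi>0$ there is a real polynomial $P(u,v)$, of degree at most $2n$ in $u$ and at
most $m$ in $v$, with the following properties.
\begin{enumerate}
\item[\bf (i)] $\xi$ is a singular value of $T_\gamma(H(\ri\omega))$ if and only if
$P(\omega^2,\vartheta^2)=0$.
\item[\bf (ii)] $P(u,0)$ is not identically zero and has at most $n$ distinct roots.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Sigma=\diag(I,-I)$, $J=T_1(\ri I)$ and $D=\diag(\gamma^{1/2}I,\gamma^{-1/2}I)$, with
sizes given by the context, and write $T_\gamma=T_\gamma(H(\ri\omega))$. Then
$T_\gamma=DT_1D^{-1}$, and $D^2$ is a positive multiple of $S:=I-\vartheta\Sigma$. So
$\xi^2I-T_\gamma^TT_\gamma$ is congruent to the $2m\times2m$ matrix
\[
\mathcal L:=\xi^2S-T_1^TST_1 .
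\]
We have $T_1=\mathcal C\mathcal A^{-1}\mathcal B$, where $\mathcal A=T_1(\ri\omega I-A)$,
$\mathcal B=T_1(B)$ and $\mathcal C=T_1(C)$. Taking a Schur complement gives
\[
|\det(\ri\omega I-A)|^4\det\mathcal L=\det\begin{bmatrix}
-\mathcal C^TS\mathcal C&\mathcal A^T&0\\ \mathcal A&0&\mathcal B\\ 0&\mathcal B^T&\xi^2S
\end{bmatrix}.
\]
The right side is a polynomial of degree at most $4n$ in $\omega$, and the left side has
degree at most $2m$ in $\vartheta$. Conjugating $\mathcal L$ by $J$ reverses the sign of
$\vartheta$, and conjugating it by $\Sigma$ reverses the sign of $\omega$. Hence the
polynomial has the form $P(\omega^2,\vartheta^2)$, which proves (i). Finally,
$P(\omega^2,0)$ is the square of \eqref{eq:complex}, an even rational function that is
nonzero for large $\omega$. So $P(u,0)$ is the square of a nonzero polynomial in $u$, and
(ii) follows.
\end{proof}

\begin{theorem}[Upper Bound]\label{thm:upper}
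For every $\xi>0$, the set $S_\xi$ is a union of at most $2n\min\{m,p\}$ points and
compact intervals. In particular, this holds for $\cW(A;B,C)$.
\end{theorem}

\begin{proof}
The set $S_\xi$ is compact. We first show that it has at most $4nm-n$ boundary points in
$(0,\infty)$. Let $Q$ be the product of the distinct irreducible factors of $P$ that
involve $v$, omitting the factor $v-1$ if it occurs. Call $u>0$ \emph{exceptional} if it
is a root of $P(u,0)$, of $Q(u,1)$, or of the discriminant of $Q$ with respect to $v$
(taken to be $1$ if $\deg_vQ\le1$). None of these polynomials is zero, and the
discriminant has degree at most $2n(2m-2)$. So there are at most
\[
n+2n+2n(2m-2)=4nm-n
\]
exceptional values. They include the positive roots of the factors of $P$ that do not
involve $v$.

Let $U\subset(0,\infty)$ be an open interval without exceptional values. For $u\in U$, the
roots of $P(u,\cdot)$ in $[0,1)$ are simple roots of $Q(u,\cdot)$, and $Q(u,\cdot)$
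vanishes neither at $0$ nor at $1$. These roots therefore form disjoint continuous graphs
over $U$, which cut $U\times[0,1)$ into connected bands. On each band the number of
singular values above $\xi$ is constant, and none equals $\xi$. Since $\sigma_2<\xi$ is an
open condition, for $\omega^2\in U$ we have $\mu(\omega)<\xi$ if and only if this number is
at most one on some band. That condition does not depend on $\omega$, which proves the
claim.

In particular $S_\xi$ has finitely many components. Choose a point with $\mu<\xi$ between
each two consecutive ones. These points stay outside the superlevel set when $\xi$ is
lowered slightly, so doing this does not decrease the number of components. A function of
one variable has at most countably many strict local maximizers. We may thus assume that
$\xi$ is not the value of $\mu$ at such a point. An isolated point $\omega>0$ of $S_\xi$ then
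has $\mu(\omega)>\xi$, so $\mu$ is discontinuous there. By Lemmas \ref{lem:imag} and
\ref{lem:cont}, the number $N_0$ of these points is at most $n-1$.

Let $N_1$ be the number of nondegenerate components that do not contain $0$. Then
$2N_1+N_0\le4nm-n$, so $2(N_0+N_1)\le4nm-1$ and $N_0+N_1\le2nm-1$. At most one further
component contains $0$.
\end{proof}

\section{Intervals of Critical Frequencies}\label{sec:intervals}
In this section we construct diagonal systems for which $\mu$ is maximal on given
intervals. It is convenient to replace $\gamma$ by
\[
t:=\tfrac12(\gamma^{-1}-\gamma)\in[0,\infty),
\]
and to write $T(M,t)$ for $T_\gamma(M)$. If $M$ is diagonal, then $T(M,t)$ is, up to a
permutation, a direct sum of $2\times2$ matrices, one for each diagonal entry or
\emph{channel}.

\begin{lemma}\label{lem:scalar}
Let $h\in\C$ and $y=\Imag h$. The singular values of $T(h,t)$ are
\[
\sigma_\pm(h,t)=\sqrt{|h|^2+t^2y^2}\pm t|y| .
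\]
If $h=(g-1)/(g+1)$, then $\sigma_\pm(h,t)-1$ has the sign of $\pm t|\Imag g|-\Real g$.
\end{lemma}

\begin{proof}
The determinant of $T(h,t)$ is $|h|^2$, and its squared Frobenius norm is
$2|h|^2+4t^2y^2$. This gives the formula, and with it
\begin{equation}\label{eq:quad}
\sigma_\pm^2\mp2t|y|\,\sigma_\pm-|h|^2=0 .
\end{equation}
So $\sigma_\pm-1$ has the sign of $|h|^2-1\pm2t|y|$. Now use $1-|h|^2=4\Real g/|g+1|^2$ and
$y=2\Imag g/|g+1|^2$.
\end{proof}

Fix $0<a_1<b_1<\dots<a_K<b_K$ and points $z_k\in(b_k,a_{k+1})$. Define
\[
t_k(\omega):=x_k\omega+\frac{y_k}{\omega},\qquad x_k:=K+1-k,\qquad
y_k:=Kb_K^2+z_1^2+\dots+z_{k-1}^2 .
\]
Each $t_k$ is strictly decreasing on $(0,b_K]$. Since
$t_{k+1}(\omega)-t_k(\omega)=(z_k^2-\omega^2)/\omega$, we also have
\begin{equation}\label{eq:envelope}
t_k(\omega)<t_l(\omega)\qquad\text{for }\omega\in[a_k,b_k]\text{ and }l\ne k .
\end{equation}
Let $\alpha_k>\beta_k>0$ solve $\alpha_k-\beta_k=1/x_k$ and $\alpha_k\beta_k=y_k/x_k$. Put
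\begin{gather*}
g_k(s):=\frac{s+\alpha_k}{s+\beta_k},\qquad
\tilde g_k(s):=\frac{s^2+a_k^2}{s^2+b_k^2}\,g_k(s),\qquad
h_k:=\frac{g_k-1}{g_k+1},\qquad \tilde h_k:=\frac{\tilde g_k-1}{\tilde g_k+1},\\
H_0:=\diag(h_1,\tilde h_1,\dots,h_K,\tilde h_K).
\end{gather*}
When a frequency $\omega$ is under discussion, transfer functions written without an
argument are evaluated at $\ri\omega$.

\begin{lemma}\label{lem:base}
The function $H_0$ has a stable real realization $(A_0,B_0,C_0)$ of order $4K$, and the
following assertions hold.
\begin{enumerate}
\item[\bf (i)] If $\omega\ge0$ lies in no interval $[a_k,b_k]$, then $\|H_0\|_2<1$.
\item[\bf (ii)] Let $\omega$ lie in a small neighborhood of $[a_k,b_k]$, and let
$t=t_k(\omega)$. Then the singular values of the channels $h_l,\tilde h_l$ with $l\ne k$ are
less than $1$, and $\sigma_-(h_k,t)<\sigma_+(h_k,t)=1$. Moreover,
\[
\begin{array}{ll}
\sigma_-(\tilde h_k,t)=1<\sigma_+(\tilde h_k,t)&\text{if }\omega\in(a_k,b_k),\\
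\sigma_-(\tilde h_k,t)=1=\sigma_+(\tilde h_k,t)&\text{if }\omega\in\{a_k,b_k\},\\
\sigma_-(\tilde h_k,t)<1=\sigma_+(\tilde h_k,t)&\text{otherwise.}
\end{array}
\]
\item[\bf (iii)] $\mu(H_0)=1$ for $\omega\in[a_k,b_k]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Drop the index $k$ where possible. We have $h=(\alpha-\beta)/(2s+\alpha+\beta)$. The function
$\tilde h$ is strictly proper with denominator
\[
2s^3+(\alpha+\beta)s^2+(a^2+b^2)s+\alpha a^2+\beta b^2 .
\]
This cubic is stable by the Routh--Hurwitz criterion, because
$(\alpha+\beta)(a^2+b^2)-2(\alpha a^2+\beta b^2)=(\alpha-\beta)(b^2-a^2)>0$.

For $\omega>0$ we have $\Real g_k>0>\Imag g_k$ and $\Real g_k=t_k(\omega)|\Imag g_k|$. The ratio
$\tilde g_k/g_k=(a^2-\omega^2)/(b^2-\omega^2)$ is negative on $(a,b)$ and positive outside
$[a,b]$. So outside the intervals, including at $\omega=0$, all $g_k$ and $\tilde g_k$ have
positive real part. This gives (i).

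By Lemma \ref{lem:scalar}, $\sigma_\pm(h_k,t)-1$ has the sign of $\pm t-t_k(\omega)$. The same
holds for $\tilde h_k$ outside $[a,b]$, whereas on $(a,b)$ the sign of
$\sigma_\pm(\tilde h_k,t)-1$ is that of $t_k(\omega)\pm t$. At the endpoints,
$\tilde h_k=\pm1$. Together with \eqref{eq:envelope}, this gives (ii).

Let $\omega\in[a,b]$. By (ii), $\mu(H_0)\le1$. Conversely, $\sigma_+(\tilde h_k,t)\ge1$ for all
$t$. A second singular value that is at least $1$ is $\sigma_-(\tilde h_k,t)$ if
$t\le t_k(\omega)$, and $\sigma_+(h_k,t)$ if $t\ge t_k(\omega)$. This gives (iii).
\end{proof}

\begin{remark}
The optimal perturbations are explicit. For $K=1$ and the reflection
$\Delta=\left[\begin{smallmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{smallmatrix}\right]$,
the numerator of $\det(I-\Delta H_0(s))$ is
\[
2(s+\alpha)(s+\beta)\big(2s^2+a^2+b^2-(b^2-a^2)\cos\theta\big).
\]
As $\theta$ varies, its imaginary roots sweep out $\pm\ri[a,b]$.
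\end{remark}

\begin{theorem}\label{thm:classification}
A nonempty set $W\subset(0,\infty)$ is the critical set of some real triple $(A,B,C)$ with
$A$ stable if and only if it is a finite union of points and compact intervals.
\end{theorem}

\begin{proof}
Necessity follows from Theorem \ref{thm:upper}. For sufficiency, form $H_0$ from the
nondegenerate components of $W$, if there are any. For each isolated point $\omega_0$ of $W$,
append the channel $cs/(s^2+cs+\omega_0^2)$ with $c>0$. It equals $1$ at $\ri\omega_0$ and has
modulus less than $1$ at all other nonnegative frequencies. Thus $\mu(\omega_0)=1$, and $\mu<1$
on $[0,\infty)\setminus W$. As $c\to0$, the new channels tend to zero uniformly on the
intervals. So for small $c$ the proof of Lemma \ref{lem:base}(iii) still applies there.
\end{proof}

\section{Prescribed Critical Frequencies}\label{sec:prescribed}
The last proof spends two states on each isolated frequency. In this section we obtain $N$
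frequencies from $O(\sqrt N)$ states. Let $W\subset(0,\infty)$ have $N$ elements, and let $K,L$
be positive integers with $K\le N\le KL$. Split $W$ into nonempty groups $W_1,\dots,W_K$ of at
most $L$ consecutive elements. Choose the intervals of Section \ref{sec:intervals} so that
$W_k\subset(a_k,b_k)$.

\subsection{The Perturbed Systems}
Put $d:=2L+1$. The free parameter is a tuple $\bq=(q_1,\dots,q_K)$ of real polynomials of degree
at most $2L$. By Lemma \ref{lem:imag}, there are strictly proper real functions $e_k$ with
denominator $(s+1)^d$, linear in $q_k$, such that
\begin{equation}\label{eq:ek}
\Imag e_k(\ri\omega)=-\omega\,q_k(\omega^2)/(1+\omega^2)^d .
\end{equation}
Let $\tilde e(s):=(\eta_0+\eta_1s)/(s+1)^d$, where $\eta_0,\eta_1\in\R$ are fixed below, and define
the $2K\times2K$ function
\[
E:=\begin{bmatrix}e_1&\tilde e&\cdots&e_K&\tilde e\end{bmatrix}^T
\begin{bmatrix}1&0&\cdots&1&0\end{bmatrix}.
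\]
This is a column with a common denominator times a constant row. So the controllable canonical
form gives a stable realization $(A_1,B_1,C_1)$ of order $d$, in which $C_1$ is affine in $\bq$
and $A_1,B_1$ do not depend on $\bq$. For $\eps>0$, set
\begin{equation}\label{eq:triple}
A:=\begin{bmatrix}A_0&-\eps B_0C_1\\ B_1C_0&A_1\end{bmatrix},\qquad
B:=\begin{bmatrix}B_0\\ B_1\end{bmatrix},\qquad
C:=\begin{bmatrix}C_0&\eps C_1\end{bmatrix}.
\end{equation}
For bounded $\bq$ and small $\eps$ the matrix $A$ is stable, and the transfer function is
\begin{align*}
H&=H_0+\eps(I-H_0)(I+\eps EH_0)^{-1}E(I+H_0)\\
&=H_0+\eps H_1+O(\eps^2),\qquad H_1:=(I-H_0)E(I+H_0).
\end{align*}
The diagonal block of $H_1$ that belongs to the channels $h_k,\tilde h_k$ is
\begin{equation}\label{eq:block}
\begin{bmatrix}(1-h_k^2)e_k&0\\ \psi_k&0\end{bmatrix},\qquad
\psi_k:=(1-\tilde h_k)(1+h_k)\,\tilde e .
\end{equation}

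For the unstructured problem, put $\kappa:=\eps^2$ and define the stable matrix
\begin{equation}\label{eq:hat}
\widehat A:=\begin{bmatrix}-\kappa^{-1}I&\kappa^{-2}C&0\\ 0&A&\kappa^{-2}B\\ 0&0&-\kappa^{-1}I\end{bmatrix}.
\end{equation}
With $R=(sI-A)^{-1}$ and $r=(1+\kappa s)^{-1}$, we have
\begin{equation}\label{eq:resolvent}
\kappa^2(sI-\widehat A)^{-1}=\begin{bmatrix}\kappa^3rI&\kappa rCR&r^2H\\ 0&\kappa^2R&\kappa rRB\\ 0&0&\kappa^3rI\end{bmatrix}.
\end{equation}

We treat both problems at once. Let $G=G(\omega,\bq,\eps)$ denote either $H(\ri\omega)$ or the
matrix \eqref{eq:resolvent} at $s=\ri\omega$. In the second case, identify $H_0$ and $H_1$ with
the matrices that have them in the upper right corner and zeros elsewhere. This only adds zero
singular values, and the factor $\kappa^2$ does not affect the maximizers of $\mu$. In both cases:
\begin{enumerate}
\item[\bf (G1)] $G$ is real analytic near each point $(\omega,\bq,0)$, and
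$G=H_0+\eps H_1+O(\eps^2)$ locally uniformly.
\item[\bf (G2)] $G\to H_0$ as $\eps\to0$, uniformly for $\omega\in\R$ and bounded $\bq$.
\end{enumerate}
For (G2), note that on the imaginary axis $R$ is uniformly bounded, $|r|\le1$, $r\to1$ locally
uniformly, and $H_0$ vanishes at infinity.

\subsection{First-Order Analysis}
Fix $k$ and let $t=t_k(\omega)$. For $\omega\in[a_k,b_k]$, let $u,v$ be a pair of unit left and
right singular vectors for $\sigma_+(h_k,t)=1$. For $\omega\in(a_k,b_k)$, let $\tilde u,\tilde v$
be such a pair for $\sigma_-(\tilde h_k,t)=1$. These singular values are simple within their
channels, so the vectors can be chosen locally analytic in $\omega$. Define
\begin{align*}
f_k&:=u^TT\big((1-h_k^2)e_k,t\big)v,& \rho_k&:=\partial_t\sigma_+(h_k,t)>0,\\
c_k&:=\tfrac12\,\tilde u^TT(\psi_k,t)v,& \tilde\rho_k&:=-\partial_t\sigma_-(\tilde h_k,t)>0.
\end{align*}
The signs follow from Lemma \ref{lem:scalar}, since $h_k$ and $\tilde h_k$ are not real on
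$(a_k,b_k)$. Of these four functions of $\omega$, only $f_k$ depends on $\bq$.

We now fix $(\eta_0,\eta_1)$ so that, for every $k$,
\begin{equation}\label{eq:eta}
c_k\ne0\ \text{ on }W_k,\qquad \|T(\psi_k,t_k(\omega))\|_2\le\tfrac12\ \text{ on }[a_k,b_k].
\end{equation}
To see that this is possible, take $\omega\in W_k$. The map $(\eta_0,\eta_1)\mapsto\psi_k$ is a
real-linear bijection onto $\C$. The map $\psi\mapsto T(\psi,t)v$ is a real-linear bijection from
$\C$ onto $\R^2$, because $\det T(\psi,t)=|\psi|^2$. So the first condition excludes finitely many
lines through the origin, and the second is met by scaling.

\begin{lemma}\label{lem:expansion}
\begin{enumerate}
\item[\bf (i)] On $[a_k,b_k]$ we have $f_k=w_k(\omega)\,q_k(\omega^2)$, where $w_k$ is positive,
analytic and independent of $\bq$.
\item[\bf (ii)] Near each point $(\omega,\tau,\bq,0)$ with $\omega\in(a_k,b_k)$ and $\tau\in\R$,
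there is an analytic real symmetric $2\times2$ matrix $Z(\omega,\tau,\bq,\eps)$, with eigenvalues
$\lambda_1\ge\lambda_2$, such that
\[
\sigma_{1+j}\big(T(G,t_k(\omega)+\eps\tau)\big)=1+\eps\lambda_j(Z)\qquad(j=1,2,\ \eps>0)
\]
and
\[
Z|_{\eps=0}=Z_0:=\begin{bmatrix}f_k+\rho_k\tau&c_k\\ c_k&-\tilde\rho_k\tau\end{bmatrix}.
\]
All other singular values stay bounded away from $1$.
\item[\bf (iii)] On $(a_k,b_k)$ we have
\[
\min_{\tau\in\R}\lambda_1(Z_0)=F_k(\omega,\bq):=
\frac{\tilde\rho_kf_k+2\sqrt{\rho_k\tilde\rho_k}\,|c_k|}{\rho_k+\tilde\rho_k}.
\]
If $c_k\ne0$, then $\lambda_1(Z_0)$ is simple and $\partial_\tau^2\lambda_1(Z_0)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Write $h=h_k$ and $y=\Imag h<0$. The number $f_k$ is the derivative of $\sigma_+(\cdot,t)$ at
$h$ in the direction $(1-h^2)e_k$. At $\sigma_+=1$, equation \eqref{eq:quad} reads
$2t|y|=1-|h|^2$, and differentiating \eqref{eq:quad} gives
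\[
(1+|h|^2)f_k=2\Real\big((\bar h+\ri t)(1-h^2)e_k\big).
\]
Since $\ri t=(1-h\bar h)/(h-\bar h)$, we have $\bar h+\ri t=(1-\bar h^2)/(2\ri y)$. Therefore
\[
f_k=-\frac{|1-h^2|^2}{(1+|h|^2)\,|y|}\,\Imag e_k ,
\]
and the assertion follows from \eqref{eq:ek}.

(ii) Let $T=T(G,t_k(\omega)+\eps\tau)$ and
$\mathcal T=\left[\begin{smallmatrix}0&T\\ T^T&0\end{smallmatrix}\right]$. By Lemma
\ref{lem:base}(ii), at $\eps=0$ we have $\sigma_1>\sigma_2=\sigma_3=1>\sigma_4$ for all values of
the other variables. Regard $u,v,\tilde u,\tilde v$ as vectors supported in their channels. The
eigenspace of $\mathcal T$ for the eigenvalue $1$ then has the orthonormal basis
$V_0=2^{-1/2}\left[\begin{smallmatrix}u&\tilde u\\ v&\tilde v\end{smallmatrix}\right]$.

We apply the usual reduction process \cite[Chapter II]{Kato1995}. The spectral projector $\Pi$ for
the two eigenvalues near $1$ is analytic, and $V=\Pi V_0(V_0^T\Pi V_0)^{-1/2}$ is an analytic
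orthonormal basis of its range. Since $V^T\mathcal TV=I$ at $\eps=0$, the matrix
$Z:=(V^T\mathcal TV-I)/\eps$ is analytic. Using $V^TV=I$, we find that its value at $\eps=0$ is
$V_0^T(\partial_\eps\mathcal T)V_0$. By (G1), this is the symmetric part of
\[
\begin{bmatrix}u&\tilde u\end{bmatrix}^T\big(T(H_1,t)+\tau\,\partial_tT(H_0,t)\big)
\begin{bmatrix}v&\tilde v\end{bmatrix}.
\]
The only part of $H_1$ that enters is the block \eqref{eq:block}, and the result is $Z_0$.

(iii) Put $z=\frac12(f_k+(\rho_k+\tilde\rho_k)\tau)$ and
$\zeta=(\rho_k-\tilde\rho_k)/(\rho_k+\tilde\rho_k)\in(-1,1)$. Then
\[
\lambda_1(Z_0)=\frac{\tilde\rho_kf_k}{\rho_k+\tilde\rho_k}+\zeta z+\sqrt{z^2+c_k^2}.
\]
The sum of the last two terms has minimum $|c_k|\sqrt{1-\zeta^2}$. The remaining assertions are
immediate.
\end{proof}

Thus, to first order, the $k$th plateau is affected only by $q_k$. The next lemma gives it the
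required shape.

\begin{lemma}\label{lem:shape}
There is a tuple $\bq^0$ for which the following hold for every $k$.
\begin{enumerate}
\item[\bf (i)] $F_k=1$, $\partial_\omega F_k=0$ and $\partial_\omega^2F_k<0$ on $W_k$.
\item[\bf (ii)] $F_k<1$ on $(a_k,b_k)\setminus W_k$.
\item[\bf (iii)] $f_k<0$ at $a_k$ and $b_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:expansion},
\begin{equation}\label{eq:affine}
F_k(\omega,\bq)-1=\phi(\omega)\big(q_k(\omega^2)-\theta(\omega)\big),
\end{equation}
where $\phi>0$ and $\theta$ are independent of $\bq$, continuous on $(a_k,b_k)$ and analytic near
$W_k$. Moreover $\theta>0$, since the term of $F_k$ that contains $c_k$ is at most $|c_k|\le1/4$.

Let $\hat q$ be the Hermite interpolant of degree less than $2|W_k|$ for which
$\hat q(\omega^2)-\theta(\omega)$ and its derivative vanish on $W_k$. Put
$\pi(x):=\prod_{w\in W_k}(x-w^2)^2$. The quotient
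$(\hat q(\omega^2)-\theta(\omega))/\pi(\omega^2)$ extends continuously to $(a_k,b_k)$. It is bounded
above, because $\theta>0$ and $\pi(\omega^2)$ is positive at both endpoints. So for a large constant
$\Lambda$, the polynomial $q_k^0:=\hat q-\Lambda\pi$ makes $F_k-1$ the product of $\pi(\omega^2)$ and
a negative continuous function. It is also negative at $a_k^2$ and $b_k^2$, and its degree is at
most $2L$.
\end{proof}

\subsection{The Main Result}

\begin{theorem}[Prescribed Critical Set]\label{thm:main}
Let $K,L$ be positive integers, and let $W\subset(0,\infty)$ have $N$ elements, where
$K\le N\le KL$.
\begin{enumerate}
\item[\bf (i)] There is a real triple $(A,B,C)$ with $A$ stable, $n=4K+2L+1$ and $m=p=2K$, such
that $\cW(A;B,C)=W$.
\item[\bf (ii)] There is a stable real matrix $\widehat A$ of order $8K+2L+1$ such that
$\cW(\widehat A)=W$.
\end{enumerate}
In both cases every point of $W$ is a regular maximizer, and the $N$ optimal scalings $\gamma_*$ are
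pairwise distinct.
\end{theorem}

\begin{proof}
The systems \eqref{eq:triple} and \eqref{eq:hat} have the stated sizes. We choose $\bq=\bq(\eps)$ so
that, for small $\eps>0$, $\mu(G)$ equals $1+\eps$ on $W$ and is smaller elsewhere on $[0,\infty)$.

Let $w\in W_k$. Then $c_k(w)\ne0$ by \eqref{eq:eta}. By Lemma \ref{lem:expansion} and the implicit
function theorem, $\lambda_1(Z)$ has a nondegenerate local minimizer in $\tau$ that depends
analytically on $(\omega,\bq,\eps)$ near $(w,\bq^0,0)$. Let $\Phi_w(\omega,\bq,\eps)$ be its value
there. For $\eps>0$ this gives a strict local minimizer of $\sigma_2(T(G,\cdot))$, which is global by
(Q2). Hence $\Phi_w$ is analytic, and
\begin{equation}\label{eq:local}
\mu(G)=1+\eps\,\Phi_w(\omega,\bq,\eps)\quad(\eps>0),\qquad \Phi_w(\omega,\bq,0)=F_k(\omega,\bq).
\end{equation}

Consider the $2N$ equations
\[
\Phi_w(w,\bq,\eps)=1,\qquad\partial_\omega\Phi_w(w,\bq,\eps)=0\qquad(w\in W),
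\]
whose unknowns are polynomials $q_k-q_k^0$ of degree less than $2|W_k|$. They hold at $(\bq^0,0)$.
Their Jacobian there is invertible, by \eqref{eq:affine} and the uniqueness of Hermite
interpolation. So they have a solution $\bq(\eps)$ that tends to $\bq^0$ as $\eps\to0$.

By Lemma \ref{lem:shape}(i), for small $\eps$ we have $\partial_\omega^2\Phi_w<0$ on a neighborhood
of $w$ that does not depend on $\eps$. Thus $w$ is the only maximizer of $\mu(G)$ in this
neighborhood, with value $1+\eps$. It is regular by Lemma \ref{lem:expansion}(ii) and (iii). Its
optimal $t$ tends to $t_k(w)=\min_lt_l(w)>0$. This limit is a strictly decreasing function of $w$, so
the optimal scalings are distinct for small $\eps$.

It remains to exclude other maximizers. Suppose that there are $\eps_\nu\downarrow0$ and
$\omega_\nu\in[0,\infty)\setminus W$ such that $G_\nu:=G(\omega_\nu,\bq(\eps_\nu),\eps_\nu)$ satisfies
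\begin{equation}\label{eq:contra}
\mu(G_\nu)\ge1+\eps_\nu .
\end{equation}
We may assume that $\omega_\nu\to\omega_\infty\in[0,\infty]$. We have just seen that
$\omega_\infty\notin W$.

\medskip\noindent
\textbf{Case 1:} $\omega_\infty$ lies in no interval $[a_k,b_k]$. By (G2), Lemma \ref{lem:base}(i) and
$H_0(\infty)=0$, the limit of $\|G_\nu\|_2$ is less than $1$. This contradicts \eqref{eq:contra}.

\medskip\noindent
\textbf{Case 2:} $\omega_\infty\in(a_k,b_k)\setminus W_k$. By Lemma \ref{lem:shape}(ii), some $\tau$
gives $\lambda_1(Z_0)<1$ at $(\omega_\infty,\bq^0)$. Lemma \ref{lem:expansion}(ii) with this $\tau$
contradicts \eqref{eq:contra}.

\medskip\noindent
\textbf{Case 3:} $\omega_\infty\in\{a_k,b_k\}$. Write
\[
T_\nu:=T(G_\nu,t_k(\omega_\nu))=T_\nu^0+\eps_\nu T_\nu^1+O(\eps_\nu^2),
\]
where $T_\nu^j=T(H_j(\ri\omega_\nu),t_k(\omega_\nu))$ converges to a matrix $T^j$. By Lemma
\ref{lem:base}(ii), $\sigma_2(T_\nu^0)\le1$ for large $\nu$. By the Courant--Fischer theorem, there is
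a unit vector $x_\nu$, orthogonal to a leading right singular vector of $T_\nu^0$, with
$\|T_\nu x_\nu\|\ge\sigma_2(T_\nu)\ge1+\eps_\nu$. Thus $\|T_\nu^0x_\nu\|\le1$ and
\[
1+2\eps_\nu\le\|T_\nu^0x_\nu\|^2+2\eps_\nu(T_\nu^0x_\nu)^TT_\nu^1x_\nu+O(\eps_\nu^2).
\]
A limit point $x$ of these vectors therefore satisfies $\|T^0x\|=1$ and $(T^0x)^TT^1x\ge1$.

By Lemma \ref{lem:base}(ii), $\|T^0\|_2=1$, and the leading right singular subspace of $T^0$ is
spanned by $v$ and the two coordinates of the channel $\tilde h_k$. So $x=\zeta v+\tilde x$ and
$T^0x=\zeta u+\tilde y$, where $\tilde x,\tilde y$ are supported in that channel and
$|\zeta|,\|\tilde y\|\le1$. Now \eqref{eq:block}, \eqref{eq:eta} and Lemma \ref{lem:shape}(iii) give
\[
(T^0x)^TT^1x=\zeta^2f_k+\zeta\,\tilde y^TT(\psi_k,t_k(\omega_\infty))v\le\tfrac12 ,
\]
which is again a contradiction.
\end{proof}

\begin{corollary}\label{cor:sharp}
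\begin{enumerate}
\item[\bf (i)] Every set of $N\ge1$ positive numbers equals $\cW(A)$ for a stable real matrix $A$ of
order at most $8\sqrt N+11$, and for none of order less than $\sqrt{N/2}$.
\item[\bf (ii)] Let $n\ge8$ and $2\le\ell:=\min\{m,p\}\le n$. The largest possible number of isolated
points of $\cW(A;B,C)$ lies between $n\ell/120$ and $2n\ell$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{thm:upper} gives the bounds $\sqrt{N/2}$ and $2n\ell$. For the rest of (i), take
$K=\lceil\sqrt N/2\rceil$ and $L=\lceil N/K\rceil\le2\sqrt N+1$. For (ii), take $N=KL$ with
\[
K=\min\{\lfloor\ell/2\rfloor,\lfloor n/8\rfloor\}\ge\ell/15,\qquad
L=\lfloor(n-1-4K)/2\rfloor\ge n/8 .
\]
Then add decoupled stable states, zero columns of $B$ and zero rows of $C$ to reach the sizes $n,m,p$.
\end{proof}

\begin{remark}
Exact equality of the $N$ peaks is not generic, but their presence is robust. By (Q2) and the implicit
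function theorem, regular maximizers persist as local maximizers under small changes of $(A,B,C)$. So
for an open set of $n\times n$ matrices, $\mu$ has at least $n^2/64-O(n)$ positive local maximizers.
\end{remark}

\begin{remark}
Consider the regime $n\gg m=p$ of \cite{Aliyev2021}, with $m$ even and $n$ odd. Theorem \ref{thm:main}
gives systems with $m(n-2m-1)/4$ critical frequencies. By Theorem \ref{thm:upper}, a stable real reduced
model with $m$ inputs and outputs and the same critical set has order at least $(n-2m-1)/8$.
\end{remark}

\section{Consequences for Level-Set Methods}\label{sec:level}
We first show that an interval of critical frequencies can occur without any structure matrices. We then
count the scalings that are needed to certify the radius.

\subsection{An Example of Order Three}

\begin{proposition}\label{prop:three}
The matrix
\[
A=\begin{bmatrix}-3&0&0\\ 0&-1&4\\ 0&-4&-5\end{bmatrix}
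\]
is stable, with $r_\R(A)=3$ and $\cW(A)=[0,2\sqrt3]$.
\end{proposition}

\begin{proof}
Let $A_2$ be the trailing $2\times2$ block. It has eigenvalues $-3\pm2\sqrt3\,\ri$ and singular values
$7$ and $3$. Fix $\omega>0$. Let $j_1(t)$ and $j_2(t)$ be the numbers of singular values below $3$ of
$T(\ri\omega+3,t)$ and of $U:=T(\ri\omega I-A_2,t)$. Since $T(M^{-1},t)=T(M,t)^{-1}$, exactly $j_1+j_2$
singular values of $T(H,t)$ exceed $1/3$. Put
\[
t':=\omega/6,\qquad t'':=(24-\omega^2)/(6\omega).
\]
By Lemma \ref{lem:scalar}, $\sigma_+(\ri\omega+3,t)>3$, while $\sigma_-(\ri\omega+3,t)$ has negative
slope and equals $3$ at $t'$. So $j_1=0$ for $t\le t'$, and $j_1=1$ for $t>t'$.

Let $O=\left[\begin{smallmatrix}0&1\\ 1&0\end{smallmatrix}\right]\otimes\diag(1,-1)$. The matrix $OU$ is
symmetric, and expanding its determinant gives
$\det(OU\mp3I)=(\omega^2\mp6\omega t)(\omega^2-24\pm6\omega t)$. Hence
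\begin{equation}\label{eq:det}
\det(U^TU-9I)=(6\omega)^4\,(t^2-t'^2)(t^2-t''^2).
\end{equation}
The matrix $(\ri\omega I-A_2)^*(\ri\omega I-A_2)-9I$ has positive trace and determinant
$\omega^2(\omega^2-24)$. So $\|H\|_2<1/3$ if $\omega^2>24$, and $j_2(0)=2$ if $\omega^2<24$. We always have
$j_2\le2$, because $-A_2$ is a submatrix of $U$. For large $t$ we have $j_2=2$, because
$\Imag(\ri\omega I-A_2)^{-1}$ is invertible. For $\omega^2\le24$, it now follows from \eqref{eq:det} that
$j_2=1$ strictly between $t'$ and $t''$, and that $j_2=2$ outside the closed interval between them.

If $\omega^2<12$, then $t'<t''$. So $j_1+j_2\ge2$ except possibly at these two points, and
$\mu(\omega)\ge1/3$. If $12<\omega^2\le24$, then any $t\in(t'',t')$ gives $\sigma_2(T(H,t))<1/3$. In both
ranges $j_1(t')+j_2(t')\le1$, since $j_2$ is lower semicontinuous. By continuity,
\begin{equation}\label{eq:curve}
\sigma_2\big(T(H(\ri\omega),\omega/6)\big)\le1/3\qquad\text{for }0\le\omega\le\sqrt{24}.
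\end{equation}
So the maximum of $\mu$ is $1/3$. It is attained on $(0,2\sqrt3)$, hence also at the endpoints, and at no
larger frequency.
\end{proof}

\subsection{The Number of Scalings}
For fixed $\gamma$, the frequencies at which $\sigma_2(\cdot,\gamma)$ crosses a given level are found from
a Hamiltonian eigenvalue problem \cite{Sreedhar1996,Lu2017}. The frequencies at which it lies below the
level can then be discarded. A method that bounds $\mu_*:=\max\mu$ from above in this way, to relative
accuracy $\delta$, produces a set $\Gamma\subset(0,1]$ with
\[
\min_{\gamma\in\Gamma}\sigma_2(\omega,\gamma)\le(1+\delta)\mu_*\qquad\text{for all }\omega\ge0 .
\]
It solves at least one eigenvalue problem for each element of $\Gamma$. Let $\nu(\delta)$ be the least size
of such a set. In the complex case a single eigenvalue problem certifies an upper bound, whatever $n$ and
$\delta$ are.

\begin{theorem}\label{thm:scalings}
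For all sufficiently small $\delta>0$, depending on the system, the following hold.
\begin{enumerate}
\item[\bf (i)] The systems of Theorem \ref{thm:main} have $\nu(\delta)\ge N$. In particular, there are
unstructured problems of arbitrarily large order $n$ with $\nu(\delta)\ge(n-11)^2/64$.
\item[\bf (ii)] The matrix of Proposition \ref{prop:three} has $c/\delta\le\nu(\delta)\le c'/\delta$, where
$c,c'>0$ are constants.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) For $w\in W$, the set $\{\gamma:\sigma_2(w,\gamma)\le(1+\delta)\mu_*\}$ is an interval by (Q2). As
$\delta\to0$ it shrinks to the optimal scaling of $w$. These scalings are distinct, so the $N$ intervals
are eventually disjoint, and $\Gamma$ must meet each of them. For the second assertion, choose $K$ and $L$
as in Corollary \ref{cor:sharp}(i).

(ii) Let $\omega\in[1,2]$. Then $t'=\omega/6$ is a simple root of \eqref{eq:det}. So at $t'$ one singular
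value of $T(H,t)$ exceeds $1/3$, and each of the two diagonal blocks has $1/3$ as a simple singular value
with nonzero slope in $t$. The two slopes have opposite signs, because $j_1$ increases at $t'$ and $j_2$
decreases. By compactness and (Q2), there are $c_0,\eta>0$ such that
\[
3\,\sigma_2(T(H,t))\ge1+c_0\min\{|t-\omega/6|,\eta\}\qquad(\omega\in[1,2],\ t\ge0).
\]
If $\delta<c_0\eta$, one scaling therefore serves a part of $[1,2]$ of length at most $12\delta/c_0$. This
gives the lower bound.

For the upper bound, the identity $T_\gamma=DT_1D^{-1}$ from Lemma \ref{lem:poly} implies
\[
\sigma_2(\omega,\hat\gamma)\le\max\{\gamma/\hat\gamma,\hat\gamma/\gamma\}\,\sigma_2(\omega,\gamma).
\]
The scalings in \eqref{eq:curve} fill a compact subinterval of $(0,1]$, and $\gamma=1$ serves all
$\omega>\sqrt{24}$. So the first $O(1/\delta)$ of the numbers $(1+\delta)^{-j}$, $j\ge0$, suffice.
\end{proof}

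Theorem \ref{thm:scalings} concerns certificates built from fixed scalings. It does not restrict the speed
at which lower bounds for $\mu_*$ converge, and it does not apply to other kinds of certificate.

\section{Conclusion}
Near a regular maximizer the real $\mu$-function resembles the largest singular value of a transfer
function, but its global behavior is different. It can be maximal on an interval. For an $n\times n$ matrix
it can have on the order of $n^2$ regular global maximizers at prescribed frequencies, and this order cannot
be exceeded.

We have not determined the best constants. In the unstructured case, the largest number of isolated critical
frequencies lies between $n^2/64-O(n)$ and $2n^2$. The construction in Theorem \ref{thm:main} is also
perturbative: the valleys between peaks of the same group are shallow, and the matrix \eqref{eq:hat} is far
from normal. It remains open how many peaks can be separated by valleys of a fixed relative depth.

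\end{document}
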